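# Decentralized optimization with differential exchanges: A counterexample, a correction, and a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized optimization over noisy, rate-constrained links, nodes can save bits by sending quantized differences of their states. Saha, Rini, Rao and Goldsmith proposed an algorithm of this kind, DLMD-DiffEx. Their main theorem bounds its expected suboptimality after $K$ iterations by $O(K^{-(1-\gamma)/2}\log K)$. We show that this theorem is false as stated: with channel noise of any positive variance, the algorithm can fail to converge on a linear objective. We then give a short, self-contained proof of a corrected bound, whose one extra term measures the drift of the network average. This term vanishes on noiseless links. On noisy links it is controlled by adding one local step to the algorithm. In both cases we obtain the claimed rate, with the original parameter sequences and without the factor $\log K$.

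**Index Terms.** Decentralized optimization; Lazy mirror descent; Correlated noise; Differential quantization.

## I. Introduction

When a node reconstructs a neighbor's state by adding up received differences, it also adds up the channel noise. DLMD-DiffEx [1] counters this by raising the transmit power and lowering the weight given to neighbors. Its main guarantee [1, Thm. 1] is that, conditioned on no quantizer saturating, the expected suboptimality gap satisfies

$$
\mathsf e(K)\le 20\log(K\sqrt n)\,\Gamma(K),\qquad \Gamma(K)\triangleq\frac{R\,\xi}{K^{(1-\gamma)/2}\sqrt{1-\lambda}}. \tag{1}
$$

Here $n$ is the number of nodes and $1-\lambda$ is the spectral gap. The other symbols are defined in Secs. III and IV.

Our aim is a simpler proof of this guarantee. **No proof at full strength is possible, because (1) is false.** The weighted accumulated noise has bounded variance, as [1] shows. However, it changes slowly, and so it acts as a persistent bias on the subgradients. We prove a corrected statement, and show how to modify the algorithm so that (1) holds.

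### A. Relevant prior work

The analysis in [1] adapts that of Duchi, Agarwal and Wainwright [2], which builds on Nesterov's dual averaging [3]. We keep two ideas from [2]: comparing each node with a centralized sequence, and combining a trivial mixing bound with a spectral one. Our Lemma 1 is the standard tool of [2], [3]. Charging correlated noise through its partial sums is taken from the analysis of private follow-the-regularized-leader by Kairouz et al. [4], and is a form of perturbed iterate analysis [5].

Diminishing mixing weights are an established remedy for communication noise [6], [7]. Pu [8] identified and repaired a related accumulation problem in gradient tracking. Our added step draws on the leaky predictors of differential waveform coding [9] and on average-preserving quantized consensus [10]. We know of no earlier correction or alternative proof of [1, Thm. 1].

### B. Our contributions

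1. We prove a corrected upper bound (Thm. 1) in a single pass. The proof needs no eigendecomposition of matrix products, stretched-exponential estimate, cutoff time, or separate deterministic case.
2. We deduce (1), with $20\log(K\sqrt n)$ replaced by $(8+3\log n)/(c_0P_{\rm S}(K))$, where $c_0$ is the initial confidence and $P_{\rm S}(K)$ is the success probability (Thm. 2). This holds for the original algorithm on noiseless links, and for the modified algorithm at every noise level. Neither $c_0$ nor $P_{\rm S}(K)$ can simply be omitted.
3. We disprove (1) for the original algorithm on every network, in runs where saturation has probability zero (Thm. 3).
4. We show that the modification keeps the quantizer inputs bounded in mean square, uniformly in time (Thm. 4).

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. A bar denotes an average over nodes, and $J=\mathbf 1\mathbf 1^\top/n$. We write $j\sim i$ when $i$ and $j$ are distinct neighbors. Logarithms are natural.

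### D. Organization of the paper

Secs. II and III give the model and the one standard lemma we need. Sec. IV describes the algorithm and locates the error in [1]. Sec. V states the results, and Sec. VI outlines their proofs. Sec. VII discusses the remaining hypotheses, and Sec. VIII concludes. Complete proofs are in the appendices.

## II. System model

### A. Decentralized optimization setting

A network of $n\ge2$ nodes minimizes $f=\frac1n\sum_i f_i$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$ containing $0$. Each $f_i$ is convex, $L$-Lipschitz on $\mathcal X$, and known only to node $i$. Let $x^*$ be a minimizer.

### B. Communication setting

The network has undirected edge set $E$ and a symmetric doubly stochastic matrix $P$. For $i\neq j$, we have $P_{ij}>0$ exactly when $j\sim i$. Let $\lambda=\|P-J\|<1$. Symmetry and this meaning of $\lambda$ are the conventions used in [1, Lemma 6] and its proof.

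At iteration $k$, the link from $j$ to $i$ adds noise $\zeta_{ij}(k)$. A quantizer with $\mathsf R$ bits per coordinate and resolution $\Delta$ uses the levels

$$
\Delta(\mathbb Z+\tfrac12)\cap[-U,U],\qquad U=\Delta(2^{\mathsf R}-1)/2.
$$

Using fresh randomness, it rounds each coordinate without bias to one of the two adjacent levels. Given the past, each coordinate of the error has mean zero, magnitude at most $\Delta$, and variance at most $\Delta^2/4$.

### C. Performance evaluation

A run *succeeds* if all quantizer inputs up to iteration $K$ lie in $[-U,U]^d$. Let $P_{\rm S}(K)$ be the probability of success, and let $\hat x_i(K)=\frac1K\sum_{k\le K}x_i(k)$ be the average iterate of node $i$. The quantity in (1) is

$$
\mathsf e(K)=\max_i\mathbb E\big[f(\hat x_i(K))-f(x^*)\mid\text{success}\big].
$$

Conditioning can bias the noise. We therefore analyze the *extended run*, which rounds to the whole grid $\Delta(\mathbb Z+\frac12)$ and never fails. Write $\mathsf e_\infty(K)$ for its unconditional gap. The two runs coincide until the first saturation, and gaps are nonnegative. Hence

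$$
\mathsf e(K)\le \mathsf e_\infty(K)/P_{\rm S}(K), \tag{2}
$$

with equality if $P_{\rm S}(K)=1$. All iterates below belong to the extended run.

## III. Preliminaries

Let $\psi$ be differentiable and $1$-strongly convex on $\mathcal X$, with $\psi\ge\psi(0)=0$ and $\psi(x^*)\le R^2$. Define

$$
\Pi(z,\eta)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi(x)/\eta\}.
$$

If $x=\Pi(z,\eta)$, strong convexity gives, for all $x'\in\mathcal X$,

$$
\langle z,x'\rangle+\frac{\psi(x')}{\eta}\ge\langle z,x\rangle+\frac{\psi(x)}{\eta}+\frac{\|x'-x\|^2}{2\eta}. \tag{3}
$$

**Lemma 1 [Lazy mirror descent; see [2], [3]].**

(a) $\|\Pi(z,\eta)-\Pi(z',\eta)\|\le\eta\|z-z'\|$.

(b) Let $\eta(0)\ge\eta(1)\ge\dots>0$. Given any vectors $p(k)$, set $u(k)=\sum_{l<k}p(l)$ and $v(k)=\Pi(u(k),\eta(k-1))$. Then

$$
\sum_{k=1}^K\langle p(k),v(k)-x^*\rangle\le\frac{R^2}{\eta(K)}+\frac12\sum_{k=1}^K\eta(k-1)\|p(k)\|^2 .
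$$

*Proof.* For (a), let $x'=\Pi(z',\eta)$. Adding (3) to its counterpart for $z'$ gives $\|x-x'\|^2\le\eta\langle z-z',x'-x\rangle$.

For (b), let $M(k)$ be the minimum value in the definition of $v(k)$. By (3), $\psi\geq0$ and $\eta(k)\le\eta(k-1)$,

$$
\begin{aligned}
M(k+1)&\ge M(k)+\frac{\|v(k+1)-v(k)\|^2}{2\eta(k-1)}+\langle p(k),v(k+1)\rangle\\
&\ge M(k)+\langle p(k),v(k)\rangle-\tfrac12\eta(k-1)\|p(k)\|^2.
\end{aligned}
$$

Sum over $k$, and use $M(1)=0$ and $M(K+1)\le\langle u(K+1),x^*\rangle+R^2/\eta(K)$. ∎

## IV. The DLMD-DiffEx algorithm and its modification

Fix $0<\gamma\le1$, $0<c_0\le1$ and $c_1>0$, and put $\tau=1-2\gamma$. The power control, confidence and step-size sequences of [1] are

$$
\alpha(k)=\sqrt{c_1}\,k^{\tau/2},\qquad\beta(k)=c_0k^{-\gamma},\qquad\eta(k)=\frac{R\sqrt{1-\lambda}}{4\xi k^{(1+\gamma)/2}}.
$$

We set $\eta(0)=\eta(1)$. With $\Omega$ and $\sigma$ as in Sec. V-A,

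$$
\xi^2=\Omega^2+\xi_q^2+\xi_c^2,\qquad \xi_q^2=\frac{c_0^2\Delta^2d}{4},\qquad\xi_c^2=\frac{c_0^2\sigma^2d}{2\gamma c_1}.
$$

The mixing matrix is the convex combination $W(k)=(1-\beta(k))I+\beta(k)P$.

For each link from $j$ to $i$, the sender keeps a proxy $y_{ij}$ of its own state, and the receiver keeps a noisy copy $\tilde y_{ij}$. All proxies start at zero, as do $z_i(1)$ and $x_i(1)$. In iteration $k$, all nodes perform the following steps.

1. Node $j$ quantizes $z_j(k)-y_{ij}$ to $\delta_{ij}$, adds $\delta_{ij}$ to $y_{ij}$, and sends $\alpha(k)\delta_{ij}$.
2. Node $i$ adds the rescaled received signal $\delta_{ij}+\zeta_{ij}(k)/\alpha(k)$ to $\tilde y_{ij}$.
3. Node $i$ draws a stochastic subgradient $\tilde g_i(k)$ of $f_i$ at $x_i(k)$, and sets
$$z_i(k+1)=W_{ii}(k)z_i(k)+\sum_{j\sim i}W_{ij}(k)\tilde y_{ij}+\tilde g_i(k).$$
4. Node $i$ sets $x_i(k+1)=\Pi(z_i(k+1),\eta(k))$.

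These steps form the *original* algorithm. The *modified* algorithm has one more step, in which each node moves the two proxies it holds for an edge toward each other.

5. For each $j\sim i$, node $i$ computes $t=W_{ij}(k)(\tilde y_{ij}-y_{ji})$, adds $t$ to $y_{ji}$, and subtracts $t$ from $\tilde y_{ij}$.

Let $y_{ij}(k)$ and $\tilde y_{ij}(k)$ be the values held during Step 3. In either version, $y_{ij}(k)=z_j(k)+\epsilon_{ij}(k)$, where $\epsilon_{ij}(k)$ is the current rounding error. Define the *mismatch* $N_{ij}(k)=\tilde y_{ij}(k)-y_{ij}(k)$. Then

$$
z_i(k+1)=\sum_jW_{ij}(k)z_j(k)+h_i(k),\qquad h_i=\tilde g_i+q_i+b_i, \tag{4}
$$

where

$$
q_i(k)=\sum_{j\sim i}W_{ij}(k)\epsilon_{ij}(k),\qquad b_i(k)=\sum_{j\sim i}W_{ij}(k)N_{ij}(k).
$$

We call $B(k)=\sum_{l\le k}\bar b(l)$ the *drift*.

**Remark 1.** Let $\mathcal F_k$ be the history through iteration $k$. The proof of [1, Lemma 8] uses $\mathbb E[h_i(k)-\tilde g_i(k)\mid\mathcal F_{k-1}]=0$. But in the original algorithm $N_{ij}(k)=\sum_{m\le k}\zeta_{ij}(m)/\alpha(m)$, and $N_{ij}(k-1)$ is $\mathcal F_{k-1}$-measurable. For independent channel noise, this conditional mean is in fact $\sum_{j\sim i}W_{ij}(k)N_{ij}(k-1)$.

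## V. Convergence analysis

### A. Assumptions

**Assumption 1.** The oracle satisfies $g_i(k)\triangleq\mathbb E[\tilde g_i(k)\mid\mathcal F_{k-1}]\in\partial f_i(x_i(k))$ and $\mathbb E[\|\tilde g_i(k)\|^2\mid\mathcal F_{k-1}]\le\Omega^2$.

In particular, $\|g_i(k)\|\le\Omega$. As in [1, App. B], we take $L\le\xi$. This costs nothing if the oracle bound holds at every query point, since each $f_i$ is then $\Omega$-Lipschitz.

**Assumption 2.** The vectors $\zeta_{ij}(k)$ have mean zero and covariance $\sigma^2I_d$, and are uncorrelated across directed links and iterations.

### B. Main results

The first result describes the effect of Step 5.

**Lemma 2 [Mismatch and drift].** In both versions, $\|N_{ij}(k)\|_{\rm rms}\le\sqrt2\,\xi_c/\beta(k)$. In the modified version, $\|B(k)\|_{\rm rms}$ satisfies the same bound.

**Theorem 1 [Upper bound on expected suboptimality gap].** For both versions and every $K\geq1$,

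$$
\mathsf e_\infty(K)\le\frac{15/2+3\log n}{c_0}\,\Gamma(K)+\frac\Omega K\sum_{k=1}^{K-1}\eta(k)\,\mathbb E\|B(k)\|. \tag{5}
$$

The rate in (1) thus follows whenever the drift is $O(k^\gamma)$.

**Theorem 2 [Recovery of the claimed rate].** Suppose that either

(i) the modified algorithm is used, with any $\sigma\ge0$; or

(ii) the original algorithm is used and $\sigma^2d\le\gamma c_1\Omega^2K^{2\gamma-2}$, which includes $\sigma=0$.

Then

$$
\mathsf e(K)\le\frac{8+3\log n}{c_0\,P_{\rm S}(K)}\,\Gamma(K). \tag{6}
$$

In particular, if $c_0=1$ and $P_{\rm S}(K)\ge\frac12$, then (1) holds as written.

For the original algorithm at a fixed positive noise level, the drift cannot be neglected.

**Theorem 3 [Failure of the original algorithm].** Fix any network as in Sec. II, any $\gamma\in(0,\frac12]$ and $c_0\in(0,1]$, and any $c_1,\Delta,R,\sigma>0$. Let $d=1$ and $\mathcal X=\{x\in\mathbb R:0\le x\le A\}$, where $0<A\le\infty$. Take $f_i(x)=x$, exact gradients, $\psi(x)=x^2/2$, and independent channel noises uniform on $\{-\sigma,\sigma\}$.

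There are constants $c,C>0$ such that, for all sufficiently large $K$ and all $\mathsf R\ge2\log_2K+C$, the original algorithm satisfies

$$
P_{\rm S}(K)=1\qquad\text{and}\qquad\mathsf e(K)\ge c\min\{A,\;K^{(1-\gamma)/2}\}.
$$

At fixed $\Delta$, the right side of (1) does not depend on $\mathsf R$ and tends to zero. Thm. 3 therefore disproves (1).

**Theorem 4 [Lower bound on success probability].** In both versions, every quantizer input has root-mean-square norm at most

$$
\Psi=2\xi+\frac{4\xi(1+\log n)}{1-\lambda}+\frac{\Delta\sqrt d}{2}.
$$

Consequently, $P_{\rm S}(K)\ge1-2|E|K\Psi^2/U^2$.

### C. System design implications

Step 5 needs no new messages or stored variables. The transmitted signals lie in the same constellations as before, so the rate and the worst-case transmit power are unchanged. By Thm. 4, a dynamic range $U\ge2\Psi\sqrt{|E|K}$ gives $P_{\rm S}(K)\ge\frac12$. At fixed resolution, this takes $\frac12\log_2K+O(1)$ bits per coordinate.

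Without Step 5, the claimed rate can still be reached for a known horizon by taking $c_1$ of order $K^{2-2\gamma}$, as in Thm. 2(ii). The transmit power is scaled by the same factor.

## VI. Proofs sketch

For Thm. 1, we run centralized lazy mirror descent on the node average of $\tilde g_i+q_i$, which is conditionally unbiased. The channel noise is left out of this reference sequence. Each node's state then differs from the reference state by its consensus error plus the drift. Lemma 1(a) converts both into errors in the iterates, whatever their correlations. To bound the consensus error at time $k$, we use the single contraction factor $1-\beta(k)(1-\lambda)$ for all earlier steps.

For Lemma 2, symmetry of $P$ means that an edge enters the drift only through $N_{ij}+N_{ji}$. Step 5 subtracts from this sum twice the amount that the edge has just added to $\sum_i z_i$. The contributions telescope, so each noise sample has total weight at most one.

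Without Step 5, each noise sample is reused in every later iteration. The drift then has standard deviation of order $k$, and it outweighs the accumulated gradients with probability bounded away from zero. This gives Thm. 3.

## VII. Additional remarks

Some restrictions on $c_0$ and $P_{\rm S}(K)$ are needed for (1) even when $\sigma=0$, in either version. In both examples below, take $n=2$, $P=J$, $\mathcal X=[0,1]$, $\psi(x)=x^2/2$, $R=1$, $\gamma=\frac12$, $\Delta=\frac12$ and $U=\frac{15}4$.

**Small confidence.** Let $f_1(x)=-x$ and $f_2(x)=3x$, with exact gradients. Fix $K$ and let $c_0\to0$. Success becomes certain, $\xi\to3$, and $z_1(k+1)\to-k$. For large $K$, the limiting gap at node 1 is therefore close to $1$, while the limiting right side of (1) is close to $0$.

**Rare success.** Let $c_0=1$ and $f_1(x)=f_2(x)=x$. Let the oracle independently return $-1$ with probability $\frac34$, and $7$ otherwise. While all answers are $-1$, (4) gives $|z_1-z_2|\le\Delta$. By (9) in Appendix D, the input that follows the next answer is then within $2\Delta=1$ of that answer. So the run succeeds exactly when all answers before iteration $K$ are $-1$. In that case $z_i(k+1)\le-k/2$ for $k<K$, and hence $\mathsf e(K)\to1$.

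## VIII. Conclusions

Bounded variance of the accumulated channel noise does not make DLMD-DiffEx converge. The partial sums of its network average must also be controlled. One local update of the proxies achieves this under the original relation $\tau+2\gamma=1$, and a short argument then gives the rate claimed in [1].

## Appendix A: Proof of Lemma 2

Since $\sum_{m\le k}m^{2\gamma-1}\le k^\gamma\sum_{m\le k}m^{\gamma-1}\le k^{2\gamma}/\gamma$, we have

$$
V(k)\triangleq\sigma^2d\sum_{m\le k}\alpha(m)^{-2}\le\frac{2\xi_c^2}{\beta(k)^2}.
$$

In the original version, $\|N_{ij}(k)\|_{\rm rms}^2=V(k)$.

In the modified version, put $w=W_{ij}(k)=W_{ji}(k)$. Step 5 subtracts $w(\tilde y_{ij}-y_{ji})$ from $\tilde y_{ij}$ and adds $w(\tilde y_{ji}-y_{ij})$ to $y_{ij}$. It therefore subtracts $w(N_{ij}+N_{ji})$ from both $N_{ij}$ and $N_{ji}$. Their difference is unchanged, and their sum is multiplied by $1-2w$. With $\rho(m,k)=\prod_{r=m}^{k-1}(1-2W_{ij}(r))\in[-1,1]$, it follows that

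$$
N_{ij}(k)=\sum_{m\le k}\frac{(1+\rho(m,k))\,\zeta_{ij}(m)-(1-\rho(m,k))\,\zeta_{ji}(m)}{2\alpha(m)}.
$$

As $(1+\rho)^2+(1-\rho)^2\le4$, we get $\|N_{ij}(k)\|_{\rm rms}^2\le V(k)$.

Next, $2W_{ij}(l)\rho(m,l)=\rho(m,l)-\rho(m,l+1)$. So the contribution of the edge $\{i,j\}$ to $nB(k)$ telescopes:

$$
\sum_{l\le k}W_{ij}(l)\big(N_{ij}(l)+N_{ji}(l)\big)=\sum_{m\le k}\frac{1-\rho(m,k+1)}2\cdot\frac{\zeta_{ij}(m)+\zeta_{ji}(m)}{\alpha(m)}.
$$

Its mean square is at most $2V(k)$. Different edges are uncorrelated, so $\|B(k)\|_{\rm rms}^2\le2|E|V(k)/n^2\le V(k)$. ∎

## Appendix B: Proofs of Theorems 1 and 2

We have $\sum_{j\sim i}W_{ij}(k)\le\beta(k)\le c_0$. The triangle inequality and Lemma 2 give $\|q_i(k)\|_{\rm rms}\le\xi_q$ and $\|b_i(k)\|_{\rm rms}\le\sqrt2\xi_c$. By Cauchy–Schwarz,

$$
\|\tilde g_i(k)+q_i(k)\|_{\rm rms}\le\sqrt2\,\xi,\qquad\|h_i(k)\|_{\rm rms}\le\Omega+\xi_q+\sqrt2\xi_c\le2\xi. \tag{7}
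$$

### A. Consensus error

Fix $k$ and put $a=\beta(k)(1-\lambda)\in(0,1]$. For $r\le k$,

$$\|W(r)-J\|\le1-\beta(r)+\beta(r)\lambda\le1-a.$$

Let $\Phi_s=W(k)\cdots W(k-s+1)$, with $\Phi_0=I$. This matrix is doubly stochastic, and $\|\Phi_s-J\|\le(1-a)^s$. Each row of $\Phi_s-J$ thus has $\ell_1$ norm at most $\min\{2,t_s\}$, where $t_s=\sqrt n(1-a)^s$. Since $t_s-t_{s+1}=at_s$,

$$
a\sum_{s\ge0}\min\{2,t_s\}\le\sum_{s\ge0}\int_{t_{s+1}}^{t_s}\min\{1,2/t\}\,dt\le1+\int_1^{\sqrt n}\frac{2\,dt}t=1+\log n.
$$

Unrolling (4) gives $z_i(k+1)-\bar z(k+1)=\sum_{s=0}^{k-1}\sum_j(\Phi_s-J)_{ij}h_j(k-s)$. By (7),

$$
\|z_i(k+1)-\bar z(k+1)\|_{\rm rms}\le D(k)\triangleq\frac{2\xi(1+\log n)\,k^\gamma}{c_0(1-\lambda)}. \tag{8}
$$

### B. Proof of Theorem 1

Apply Lemma 1(b) to $p(k)=\frac1n\sum_j(\tilde g_j(k)+q_j(k))$. The point $v(k)$ is $\mathcal F_{k-1}$-measurable, and $\mathbb E[p(k)\mid\mathcal F_{k-1}]=\bar g(k)$. With (7), this yields

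$$
\sum_{k=1}^K\mathbb E\langle\bar g(k),v(k)-x^*\rangle\le\frac{R^2}{\eta(K)}+\xi^2\sum_{k=0}^{K-1}\eta(k).
$$

At every iteration and for all $i,j$, convexity and Lipschitz continuity give

$$
f_j(x_i)-f_j(x^*)\le\langle g_j,v-x^*\rangle+L\|x_i-x_j\|+\Omega\|x_j-v\|.
$$

The last two terms vanish at iteration $1$. Averaging (4) shows that $\bar z(k+1)=u(k+1)+B(k)$. So by Lemma 1(a) and (8), their expected sum at iteration $k+1$ is at most $\eta(k)\big(3\xi D(k)+\Omega\,\mathbb E\|B(k)\|\big)$.

Average over $j$, sum over iterations, and apply Jensen's inequality:

$$
K\mathsf e_\infty(K)\le\frac{R^2}{\eta(K)}+\xi^2\sum_{k=0}^{K-1}\eta(k)+3\xi\sum_{k=1}^{K-1}\eta(k)D(k)+\Omega\sum_{k=1}^{K-1}\eta(k)\,\mathbb E\|B(k)\|.
$$

Since $\sum_{k=1}^m k^{-1/2}\le2\sqrt m-1$ for $m\geq1$, both $\sum_{k=0}^{K-1}\eta(k)$ and $\sum_{k=1}^{K-1}\eta(k)k^\gamma$ are at most

$$
2\eta(1)K^{(1+\gamma)/2}=\frac{(1-\lambda)K\,\Gamma(K)}{2\xi^2}.
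$$

The first three terms are therefore at most $K\Gamma(K)$ times $4$, $\frac12$ and $3(1+\log n)/c_0$, respectively. As $c_0\le1$, this proves (5). ∎

### C. Proof of Theorem 2

In case (i), Lemma 2 gives $\Omega\,\mathbb E\|B(k)\|\le\sqrt2\,\Omega\xi_c/\beta(k)\le\xi^2k^\gamma/c_0$.

In case (ii), $\sqrt2\xi_c\le\Omega K^{\gamma-1}$. Hence $\Omega\,\mathbb E\|B(k)\|\le\sqrt2\,\Omega\xi_ck\le\xi^2k^\gamma$ for $k\le K$.

In both cases, the last term of (5) is at most $\Gamma(K)/(2c_0)$. Together with (2), this proves (6).

Now let $c_0=1$ and $P_{\rm S}(K)\ge\frac12$. For $K,n\ge2$, we have $16+6\log n\le20\log(K\sqrt n)$, because $24\log2>16$. So (6) implies (1). For $K=1$, (3) with $z=0$ gives $\|x^*\|\le\sqrt2R$. Then $\mathsf e(1)\le\sqrt2R\xi\le\sqrt2\,\Gamma(1)$, which also implies (1). ∎

## Appendix C: Proof of Theorem 3

In the original algorithm, $B(k)=\sum_{m\le k}a_{km}\nu(m)$, where

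$$
\nu(m)=\frac1n\sum_i\sum_{j\sim i}P_{ij}\zeta_{ij}(m),\qquad a_{km}=\frac1{\alpha(m)}\sum_{l=m}^k\beta(l).
$$

The $\nu(m)$ are i.i.d., bounded and centered, with some variance $s^2>0$. Since $\alpha$ is nondecreasing and $\beta(k)/\alpha(k)=c_0/\sqrt{c_1k}$,

$$
\frac{c_0(k-m+1)}{\sqrt{c_1k}}\le a_{km}\le\frac{2c_0k^{1-\gamma}}{\sqrt{c_1}}.
$$

Thus $\operatorname{Var}B(k)\ge s^2c_0^2k^2/(3c_1)$, while the summands are uniformly $o(k)$. By the Lindeberg central limit theorem, $B(k)/\sqrt{\operatorname{Var}B(k)}$ converges in distribution to a standard normal. Hence there is $\theta>0$ such that, for all large $k$,

$$
\Pr\big(B(k)\le-(2+\Delta)k\big)\ge\theta.
$$

All gradients equal $1$ and $|q_i|\le\Delta$, so on this event $\bar z(k+1)\le(1+\Delta)k+B(k)\le-k$. Some node then has $z_i(k+1)\le-k$. Its iterate is the projection of $-\eta(k)z_i(k+1)$ onto $\mathcal X$, so

$$
x_i(k+1)\ge\min\{A,\;\eta(1)k^{(1-\gamma)/2}\}.
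$$

Since $f(x)=x$, $x^*=0$ and all iterates are nonnegative, for large $K$ we obtain

$$
\mathsf e_\infty(K)\ge\frac1{nK}\sum_{i}\sum_{k\le K}\mathbb E\,x_i(k)\ge\frac\theta{nK}\sum_{K/2\le k<K}\min\{A,\eta(1)k^{(1-\gamma)/2}\}\ge c\min\{A,K^{(1-\gamma)/2}\}.
$$

It remains to rule out saturation. On every sample path, $|h_i(k)|\le1+\Delta+\sigma k/\sqrt{c_1}$. By (4), all states up to iteration $K$ are $O(K^2)$. So are the quantizer inputs $z_j(k+1)-z_j(k)-\epsilon_{ij}(k)$. For a suitable $C$, they lie in $[-U,U]$ whenever $\mathsf R\ge2\log_2K+C$. Then $P_{\rm S}(K)=1$ and $\mathsf e(K)=\mathsf e_\infty(K)$. ∎

## Appendix D: Proof of Theorem 4

The inputs at iteration $1$ are zero. In the original version, the input on the link from $j$ to $i$ at iteration $k+1$ is

$$
\tilde g_j+\sum_{m\sim j}W_{jm}\big(z_m-z_j+\epsilon_{jm}+N_{jm}\big)-\epsilon_{ij}, \tag{9}
$$

with every term evaluated at iteration $k$.

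Step 5 subtracts $W_{ji}(z_i-z_j+\epsilon_{ji}+N_{ji}-\epsilon_{ij})$ from this expression. That removes the summand $m=i$ and multiplies the last term by $1-W_{ji}$. In either version, the triangle inequality, the estimates behind (7), and (8) bound the root-mean-square norm of the input by

$$
2\xi+2\beta(k)D(k)+\Delta\sqrt d/2=\Psi.
$$

By Markov's inequality, each input leaves $[-U,U]^d$ with probability at most $\Psi^2/U^2$. A union bound over the $2|E|K$ inputs completes the proof. ∎
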